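# THE SPEED OF PROJECTED SUCCESSIVE OVERRELAXATION UNDER ALMOST EVERY ORDERING

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that overrelaxation can accelerate the solution of the symmetric linear complementarity problem without a consistent ordering or a sign condition. Let $M$ be positive definite of order $n$ with unit diagonal and least eigenvalue $\mu$, and let $\tau$ be the largest diagonal entry of $M^{-1}$. For all but a fraction $n^{-2}$ of the orderings, projected SOR with a suitable relaxation factor halves the objective error in $O(\|M\|\sqrt{\tau/\mu}\,\log^3 n)$ sweeps, for every linear term and every starting point. Gauss–Seidel can require order $1/\mu$ sweeps. We also treat dense Gaussian semidefinite problems with a bounded planted solution and positive slacks bounded away from zero. When the support size is proportional to $n$ and at most the rank, we determine the halving time from the worst start in a level set, for every relaxation factor and up to logarithms. When the support size equals the rank it is $n^2$ for a fixed factor and $n^{3/2}$ for the best one.

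**Key Words:** SOR, linear complementarity problem, random ordering, optimal relaxation factor

## 1. INTRODUCTION

The two-stage method of Thompson [Thompson87] is a response to the slow final convergence of successive overrelaxation (SOR) on the symmetric linear complementarity problem (LCP). Both of its stages are SOR iterations, and its test matrices $M=AA^T$ are random. In the semidefinite tests of rank $.8n$ and solution density $.8$, plain SOR reached its iteration limit in three runs out of four. This raises a basic question. What determines the speed of SOR on a matrix with no special structure, and how much can the relaxation factor $\omega$ improve it?

The classical answers concern linear systems with structure. Young [Young54] showed that for consistently ordered matrices the best $\omega$ replaces the condition number by its square root. Related results hold for Stieltjes matrices [Kahan58] and under special bounds on the triangular part of $M$ [Young71].

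For the LCP, convergence is studied in [Cryer71] and [Mangasarian77], and a linear rate is proved in [Luo & Tseng92]. Recent work treats the adaptive choice of $\omega$ [Miyatake & Sogabe21] and global rates for subspace correction [SSC27]. Oswald and Zhou [Oswald & Zhou17] studied SOR after random reordering and removed a logarithm from the general bound of [Oswald94]. See also [Leventhal & Lewis10] and [Lee & Wright19]. These bounds for randomized methods remain proportional to the inverse of the least eigenvalue. Momentum methods attain the square root for every positive definite matrix [Nesterov13], but we know of no theorem showing that overrelaxation alone improves the exponent without structural hypotheses.

We prove such a theorem. Let $M$ be positive definite with unit diagonal, and put

$$\epsilon=\frac1\omega-\frac12,\qquad \mu=\lambda_{\min}(M),\qquad \tau=\max_j\,(M^{-1})_{jj}.$$

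For almost every ordering of the variables, kept fixed throughout, the number of sweeps that halves the objective error is at most

$$\frac{\epsilon}{\mu}+\frac{\tau}{\epsilon}, \tag{1.1}$$

up to powers of $\log n$ and $\|M\|$. The bound holds from every starting point, through all changes of the active set, and without nondegeneracy. Its minimum is of order $\sqrt{\tau/\mu}$.

Always $1\le\tau\le1/\mu$, and $\tau$ is small when the slow eigenvectors are few and spread out. For matrices spectrally equivalent to a grid Laplacian in two or three dimensions we obtain Young's square root, up to logarithms. We also give a lower bound of the form (1.1), and we determine the speed of SOR on a dense Gaussian version of Thompson's test problems.

Section 2 states the algorithm. Section 3 proves the upper bound and Section 4 the lower bound. Section 5 treats the random test problems.

Our notation is as follows. The scalar product of $x$ and $y$ is $xy$, and $\|x\|_G^2=xGx$. Unmarked norms are Euclidean or spectral, and $\|\cdot\|_{\rm Fr}$ is the Frobenius norm. The $i$th unit vector is $u_i$. Index sets as subscripts select rows or submatrices. We take $n\ge2$. The letters $c,C$ denote positive constants that may change from line to line, and they are absolute unless stated otherwise.

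## 2. SOR ALGORITHM WITH A FIXED ORDERING

Let $M$ be symmetric positive semidefinite. The LCP is equivalent to

$$\min_{z\ge0}\ f(z)=\tfrac12 zMz+qz .$$

SOR is invariant under positive diagonal scaling, and we assume

$$\tfrac12\le M_{jj}\le2\quad\text{for all } j. \tag{2.1}$$

**Algorithm 2.1.** Choose $0<\omega<2$, $z^0\ge0$ and an ordering of $\{1,\dots,n\}$. Obtain $z^{k+1}$ from $z^k$ by performing, for each $j$ in that order,

$$z_j\leftarrow\max\{0,\ z_j-\omega(Mz+q)_j/M_{jj}\}.$$

Let $\bar z$ be a solution and $\bar w=M\bar z+q$. We measure the error by

$$g(z):=2\bigl(f(z)-f(\bar z)\bigr)=\|z-\bar z\|_M^2+2\bar wz. \tag{2.2}$$

Let $\Omega=\{z\ge0\mid g(z)\le g_*\}$, where $0<g_*\le\infty$. The *halving time* $h(\omega)$ is the least $k$ such that $g(z^k)\le g(z^0)/2$ for every $z^0\in\Omega$. By (2.3) below the iterates stay in $\Omega$, so

$$g(z^k)\le 2^{-\lfloor k/h(\omega)\rfloor}g(z^0).$$

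The ordering enters through one skew-symmetric matrix $S$. Its entry $S_{ij}$ is $M_{ij}$ if $i$ comes after $j$, and $-M_{ij}$ if $i$ comes before $j$. Let $D$ be the diagonal part of $M$, and write

$$Q=\epsilon D+\tfrac12(M+S),\quad e^k=z^k-\bar z,\quad d^k=z^{k+1}-z^k,\quad g_k=g(z^k).$$

**Lemma 2.1.** *The iterates satisfy*

$$g_k-g_{k+1}\ge2\epsilon\, d^kDd^k\ge\epsilon\|d^k\|^2, \tag{2.3}$$

$$g_{k+1}\le\tfrac14\|d^k\|_M^2-2\epsilon\, e^{k+1}Dd^k-e^{k+1}Sd^k. \tag{2.4}$$

Proof: The matrix $Q$ is $D/\omega$ plus the strictly lower triangular part of $M$ in the given order. Hence the updates say that

$$(Qd^k+Mz^k+q)(x-z^{k+1})\ge0\quad\text{for all }x\ge0 .$$

Taking $x=z^k$ gives the familiar descent inequality (2.3). Taking $x=\bar z$ and using (2.2) gives

$$g_{k+1}+\|e^{k+1}\|_M^2-e^{k+1}Md^k+2\epsilon\, e^{k+1}Dd^k+e^{k+1}Sd^k\le0 .$$

Since $\|e\|_M^2-eMd\ge-\frac14\|d\|_M^2$, (2.4) follows. ∎

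## 3. CONVERGENCE UNDER ALMOST EVERY ORDERING

To include singular $M$, we work with any symmetric positive definite $H$ such that

$$g(z)\ge\|z-\bar z\|_H^2\quad\text{for all }z\in\Omega. \tag{3.1}$$

This condition implies that the solution is unique. If $M$ is positive definite, it holds with $H=M$ for every $q$. Put

$$R=H^{1/2},\qquad B_t=\exp(-tR),\qquad X=\int_0^\infty B_tSB_t\,dt .$$

Then $X$ is skew-symmetric and $S=RX+XR$.

Two lemmas lead to the main theorem. The first shows that $\|X\|$ controls the speed of SOR. It is guided by the analogy between SOR and a damped wave [Garabedian56], and by the use of a cross term in energy estimates for such equations [Villani09].

**Lemma 3.1.** *Suppose (3.1) holds and $0<\mu\le\lambda_{\min}(H)$. Then for every ordering and every $\omega\in(0,2)$,*

$$h(\omega)\le\lceil100\,\Theta\rceil,\qquad \Theta:=\frac\epsilon\mu+\frac{\|X\|^2+\|M\|}{\epsilon}.$$

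Proof: Let $V_k=e^kXRe^k$. Since $d^k=e^{k+1}-e^k$ and $X^T=-X$,

$$V_{k+1}-V_k=e^{k+1}XRd^k-e^kRXd^k .$$

Therefore

$$e^{k+1}Sd^k=V_{k+1}-V_k+(e^{k+1}+e^k)RXd^k. \tag{3.2}$$

By (3.1) and (2.3), for every $k$ and $m$,

$$\|Re^k\|\le\sqrt{g_0},\qquad \|e^k\|\le\sqrt{g_0/\mu},\qquad |V_k|\le\|X\|g_0/\sqrt\mu,$$

$$\sum_{k<m}\|d^k\|^2\le g_0/\epsilon,\qquad \sum_{k<m}\|d^k\|\le\sqrt{mg_0/\epsilon}.$$

Insert (3.2) in (2.4) and sum over $k<m$. The terms $V_k$ telescope and $g_k$ is nonincreasing, so

$$
\begin{aligned}
mg_m&\le g_0\left(\frac{\|M\|}{4\epsilon}+\frac{2\|X\|}{\sqrt\mu}\right)+g_0\sqrt m\left(4\sqrt{\frac\epsilon\mu}+\frac{2\|X\|}{\sqrt\epsilon}\right)\\
&\le g_0\left(\Theta+\sqrt{20\,m\Theta}\right).
\end{aligned}
$$

The last step uses $2\|X\|/\sqrt\mu\le\epsilon/\mu+\|X\|^2/\epsilon$ and the Cauchy–Schwarz inequality. For $m\ge100\Theta$ we get $g_m\le(0.01+\sqrt{0.2})g_0\le g_0/2$. ∎

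The direct estimate of the integral gives $\|X\|\le\|S\|/(2\sqrt{\lambda_{\min}(H)})$, which yields no acceleration. The second lemma replaces $1/\lambda_{\min}(H)$ by the largest diagonal entry of $H^{-1}$.

**Lemma 3.2.** *Suppose $H\succeq M/2$, $\tau\ge1$, and $(H^{-1})_{jj}\le\tau$ for all $j$. For a uniformly random ordering, with probability at least $1-n^{-2}$,*

$$\|X\|\le C\|M\|\sqrt\tau\,\log^3n .$$

*For every ordering, $\|S\|\le\lceil\log_2n\rceil\|M\|$ and $\|X\|\le\sqrt{n\tau}\,\|S\|$.*

Proof: We randomize the usual dyadic decomposition of a triangular matrix.

*Decomposition.* Give each index $i$ a sequence of independent random signs $\xi_i^1,\xi_i^2,\dots$, and order the indices lexicographically. This ordering is uniform.

Let $M^{(l)}$ retain the entries $M_{ij}$, $i\ne j$, for which $i$ and $j$ have the same first $l-1$ signs, and let its other entries be zero. Write $m_i^l=M^{(l)}u_i$ and $\Xi_l=\operatorname{diag}(\xi^l_1,\dots,\xi_n^l)$. Each pair is ordered by its first differing sign, so

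$$S=\frac12\sum_l\bigl(\Xi_lM^{(l)}-M^{(l)}\Xi_l\bigr)=\frac12\sum_l\sum_i\xi_i^l\bigl(u_i(m_i^l)^T-m_i^lu_i^T\bigr). \tag{3.3}$$

Both $D$ and $M^{(l)}+D$ are direct sums of principal submatrices of $M$. Thus both lie between $0$ and $\|M\|I$, and $\|M^{(l)}\|\le\|M\|$.

Any given ordering can be encoded by $\lceil\log_2n\rceil$ signs per index, so (3.3) gives the bound on $\|S\|$. Moreover $\lambda_{\min}(H)\ge1/\operatorname{tr}H^{-1}\ge1/(n\tau)$, so

$$\|B_t\|\le\exp(-t/\sqrt{n\tau}). \tag{3.4}$$

This proves the last assertion of the lemma.

Put $l_0=\lceil5\log_2n\rceil$. Except with probability $n^{-3}/2$, no two indices share their first $l_0$ signs, and the terms of (3.3) with $l>l_0$ vanish.

*The columns.* Fix $i$ and $l$. Then $m_i^l=\sum_{j\ne i}\delta_jM_{ij}u_j$, where the $\delta_j\in\{0,1\}$ are independent with a common mean $p$. Hence ${\bf E}\,m_i^l=p(Mu_i-M_{ii}u_i)$. From $H\succeq M/2$ we get $MH^{-1}M\preceq2M$, so by (2.1)

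$$\|R^{-1}{\bf E}\,m_i^l\|\le2+2\sqrt\tau .$$

The vectors $M_{ij}R^{-1}u_j$, $j\ne i$, have squared norms summing to at most $\tau\|M\|^2$. Therefore

$${\bf E}\|R^{-1}(m_i^l-{\bf E}\,m_i^l)\|\le\sqrt\tau\|M\| .$$

By the bounded differences inequality [McDiarmid89], this norm exceeds its mean by $t\sqrt\tau\|M\|$ with probability at most $\exp(-2t^2)$. Take $\beta=C\|M\|\sqrt{\log n}$ with $C$ large. Except with probability $n^{-2}/4$, for all $i$ and all $l\le l_0$,

$$\|m_i^l\|\le\|M\|\le\beta,\qquad\|R^{-1}m_i^l\|\le\beta\sqrt\tau. \tag{3.5}$$

*One level.* Fix $l$ and condition on the signs of the earlier levels. These determine the vectors $m_i=m_i^l$, and we suppose that they satisfy (3.5). Level $l$ contributes $\frac12\sum_i\xi_i^lY_i$ to $X$, where

$$Y_i=\int_0^\infty B_t(u_im_i^T-m_iu_i^T)B_t\,dt$$

is skew-symmetric. Put $\psi(t)=\min\{1,\sqrt\tau/t\}$. Since $\|B_t\|\le1$ and $\|B_tR\|\le1/t$,

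$$\|B_tu_i\|\le\psi(t),\qquad\|B_tm_i\|\le\beta\psi(t).$$

For a unit vector $x$, Minkowski's inequality and (3.4) give

$$
\begin{aligned}
\Bigl(\sum_i\|Y_ix\|^2\Bigr)^{1/2}
&\le\int_0^\infty\psi(t)\bigl(\|M^{(l)}B_tx\|+\beta\|B_tx\|\bigr)\,dt\\
&\le2\beta\int_0^\infty\psi(t)\exp(-t/\sqrt{n\tau})\,dt\\
&\le C\beta\sqrt\tau\log n=:\sigma .
\end{aligned}
$$

Thus $\|\sum_iY_i^TY_i\|=\|\sum_iY_iY_i^T\|\le\sigma^2$. The inequality for matrix Rademacher series [Tropp12] then states that

$${\bf P}\Bigl(\bigl\|\sum_i\xi_i^lY_i\bigr\|\ge t\Bigr)\le2n\exp\bigl(-t^2/(2\sigma^2)\bigr).$$

Take $t=C\sigma\sqrt{\log n}$ so that this probability is at most $n^{-2}/(4l_0)$. Summing over the $l_0$ levels completes the proof. ∎

The main result follows.

**Theorem 3.1.** *(Global rate) Let $M$ be symmetric positive semidefinite and satisfy (2.1). Let $H$ be symmetric positive definite, and put*

$$\mu=\min\{1,\lambda_{\min}(H)\},\qquad\tau=\max\{1,\max_j(H^{-1})_{jj}\}.$$

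*There is a set of at least $(1-n^{-2})\,n!$ orderings, depending only on $M$ and $H$, with the following property. For every $q$ and $\Omega$ for which (3.1) holds, and every $\omega\in(0,2)$,*

$$h(\omega)\le C\left(\frac\epsilon\mu+\frac{\|M\|^2\,\tau\log^6n}{\epsilon}\right). \tag{3.6}$$

*The mean of $h(\omega)$ over all orderings also satisfies (3.6).*

Proof: By (2.2), condition (3.1) remains true when $H$ is replaced by $(H+M)/2$. This matrix dominates $M/2$, its least eigenvalue is at least $\mu/2$, and its inverse has diagonal entries at most $2\tau$. Apply Lemmas 3.1 and 3.2 to it. The exceptional orderings add at most $Cn^{-1}\|M\|^2\tau\log^2n$ to the mean of $\|X\|^2$, which gives the last assertion. ∎

**Corollary 3.1.** *Let $M$ be positive definite with unit diagonal, $\mu=\lambda_{\min}(M)$ and $\tau=\max_j(M^{-1})_{jj}$. Choose $\omega$ so that $\epsilon=\|M\|\sqrt{\mu\tau}\log^3n$. For all but a fraction $n^{-2}$ of the orderings, for all $q$ and all $z^0\ge0$, the error $g$ is halved every*

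$$C\|M\|\sqrt{\tau/\mu}\,\log^3n$$

*sweeps.*

Proof: Take $H=M$ and $g_*=\infty$. ∎

**Corollary 3.2.** *Let $\Delta$ be a direct sum of copies of the $(2d+1)$-point Dirichlet Laplacian on a grid with $m$ points per side, where $d=2$ or $3$. Suppose $c_0\Delta\preceq M\preceq C_0\Delta$, and take $\epsilon=1/m$. For all but a fraction $n^{-2}$ of the orderings and for all $q$, we have $h(\omega)\le Cm\log^7n$, where $C$ depends on $c_0$ and $C_0$.*

Proof: The eigenvalue of the Laplacian indexed by $k\in\{1,\dots,m\}^d$ is at least $4\|k\|^2/(m+1)^2$. The squared entries of its normalized sine eigenvector are at most $(2/(m+1))^d$. Hence

$$(\Delta^{-1})_{jj}\le Cm^{2-d}\sum_k\|k\|^{-2}\le C\log n .$$

The diagonal entries of $M$ lie between two positive constants. After scaling to unit diagonal we therefore have $\|M\|\le C$, $\mu\ge cm^{-2}$ and $\tau\le C\log n$. Apply (3.6). ∎

Corollary 3.2 places no condition on the signs or positions of the entries of $M$. For fixed $\omega$ and a positive solution, Lemma 4.1 below shows that these problems need order $m^2$ sweeps.

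## 4. A LOWER BOUND

**Lemma 4.1.** *Let $\bar z$ have support $F\ne\emptyset$, and let $\bar w_j>0$ for $j\notin F$. Suppose $M_{FF}$ is positive definite, with least eigenvalue $\mu_F$ and corresponding unit eigenvector $x$. For every ordering and every $\omega\in(0,2)$,*

$$h(\omega)\ge\frac1{64}\left(\frac{\epsilon}{\mu_F}+\frac1\epsilon\|S_{FF}x\|^2_{M_{FF}^{-1}}\right).$$

Proof: Consider the points supported on $F$ with $\|z-\bar z\|_M\le\delta$. For small $\delta$ they lie in $\Omega$, are positive on $F$, and have positive slack outside $F$. An unprojected relaxation of a variable in $F$ does not increase $\|z-\bar z\|_M$. So this set is invariant, and on it the algorithm is linear SOR for $M_{FF}$.

Restrict all matrices to $F$, and put $y^k=M^{1/2}e^k$ and $K=M^{-1/2}QM^{-1/2}$. Then

$$y^{k+1}=(I-K^{-1})y^k,\qquad g_k=\|y^k\|^2,\qquad g_k-g_{k+1}=2\epsilon\, d^kDd^k .$$

In particular $\|I-K^{-1}\|\le1$. Choose $y^0$ of norm $\delta$ with $\|K^{-1}y^0\|=\delta/\|K\|$. Then

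$$\|d^k\|_M=\|(I-K^{-1})^kK^{-1}y^0\|\le\delta/\|K\| .$$

Each sweep therefore reduces $g$ by at most $4\epsilon\delta^2/(\mu_F\|K\|^2)$, and

$$h(\omega)\ge\frac{\mu_F\|K\|^2}{8\epsilon}.$$

Now $\|K\|\ge xKx\ge\epsilon/(2\mu_F)$. Applying the skew-symmetric part of $K$ to $x$ also gives $\|K\|\ge\|Sx\|_{M^{-1}}/(2\sqrt{\mu_F})$. Average the two resulting bounds. ∎

Put $\rho(M)=\min_i\sum_{j\ne i}M_{ij}^2$. For positive semidefinite $G$, let $\nu(G)$ be the least eigenvalue among its $2\times2$ principal submatrices.

**Lemma 4.2.** *For a fixed unit vector $x$ and a uniformly random ordering,*

$${\bf E}\|Sx\|_G^2\ge\tfrac13\rho(M)\nu(G).$$

Proof: This is the variance calculation of [Hoeffding48]. Let $s_{ij}=1$ if $i$ comes after $j$ and $s_{ij}=-1$ otherwise. Put $c_{ij}=M_{ij}(x_ju_i-x_iu_j)=-c_{ji}$, so that $Sx=\sum_{i<j}s_{ij}c_{ij}$.

Signs of disjoint pairs are uncorrelated, and ${\bf E}\,s_{ij}s_{ik}=1/3$ for distinct $i,j,k$. Expanding the square gives

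$${\bf E}\|Sx\|_G^2=\frac13\sum_{i<j}\|c_{ij}\|_G^2+\frac13\sum_i\Bigl\|\sum_{j\ne i}c_{ij}\Bigr\|_G^2 .$$

Discard the second sum and use $\|c_{ij}\|_G^2\ge\nu(G)M_{ij}^2(x_i^2+x_j^2)$. ∎

**Theorem 4.1.** *(Lower bound) Let $M$ be positive definite and satisfy (2.1), let $\mu=\lambda_{\min}(M)$, and let $\bar z>0$. For every $\omega\in(0,2)$, the mean over all orderings satisfies*

$${\bf E}\,h(\omega)\ge\frac1{192}\left(\frac\epsilon\mu+\frac{\rho(M)\,\nu(M^{-1})}{\epsilon}\right).$$

Proof: Combine Lemmas 4.1 and 4.2 with $G=M^{-1}$. ∎

Thus, when $\bar z>0$ and the quantities $\|M\|$, $1/\rho(M)$ and $\tau/\nu(M^{-1})$ are at most polylogarithmic, (1.1) is the true order of the mean halving time up to logarithms.

Some quantity besides the condition number has to appear. For the $3\times3$ matrix with unit diagonal and all other entries $1-\mu$, the compression of $S$ to the two-dimensional eigenspace of $\mu$ has both singular values $(1-\mu)/\sqrt3$. For $\mu\le1/2$, Lemma 4.1 gives $h(\omega)\ge c/\mu$ for every ordering and every $\omega$.

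## 5. RANDOMLY GENERATED SEMIDEFINITE PROBLEMS

We follow the generator of [Thompson87], with a dense Gaussian factor in place of a sparse one. Fix $\theta,a,b>0$, on which constants may now depend. Let

$$\theta n\le s\le r\le n,\qquad \gamma=\frac{r-s+1}{n}.$$

Fix a set $F$ of $s$ indices, with complement $N$, and vectors $\bar z,\bar w$ such that

$$0<\bar z_j\le b,\ \ \bar w_j=0\quad(j\in F),\qquad\qquad\bar z_j=0,\ \ \bar w_j\ge a\quad(j\in N).$$

Let $A\in\mathbb R^{n\times r}$ have independent normal entries with mean $0$ and variance $1/r$. Put $M=AA^T$ and $q=\bar w-M\bar z$. The ordering is uniform and independent of $A$, and $\Omega=\{z\ge0\mid f(z)\le f(0)\}$. "With high probability" means with probability tending to one as $n\to\infty$, uniformly in the remaining data.

We first collect some facts about $A$. With high probability (2.1) holds and $\|M\|\le C$. Write $A_F=U\Sigma V^T$, with $\Sigma$ of order $s$ and singular values $\sigma_1\le\dots\le\sigma_s$. The matrix $U$ may be taken Haar distributed and independent of $\Sigma$.

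By [Rudelson & Vershynin09],

$${\bf P}(\sigma_1\le t\gamma/2)\le(Ct)^{r-s+1}+\exp(-cr).$$

By [Szarek91], for $i\le p/2$ the $i$th smallest singular value of a $p\times p$ Gaussian matrix with entry variance $1/p$ lies between $ci/p$ and $Ci/p$, except with probability $C\exp(-ci^2)$.

Our matrix $A_F$ contains an $s\times s$ Gaussian matrix and is contained in an $r\times r$ one. By interlacing, with high probability,

$$\sigma_1\ge\frac{\gamma}{\log n},\qquad \frac{ci}{n}\le\sigma_i\le\frac{C(r-s+i)}{n}\quad(\log n\le i\le s). \tag{5.1}$$

Also $U_{ij}^2\le C(\log n)/n$ for all $i,j$ with high probability. Consequently

$$\operatorname{tr}\Sigma^{-1}\le Cn\log^2n,\qquad\max_j\,(M_{FF}^{-1/2})_{jj}\le C\log^3n. \tag{5.2}$$

The next lemma is a standard restricted isometry argument, as in [Candès et al.06].

**Lemma 5.1.** *Let $B$ have $r$ columns and be independent of $A_N$. Put $\beta=\|B\|_{\rm Fr}/\sqrt r$ and $\eta=C\|B\|\sqrt{(\log n)/r}$. With high probability, for all $v$,*

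$$\tfrac12\beta\|v\|-\eta\|v\|_1\le\|BA_N^Tv\|\le2\beta\|v\|+\eta\|v\|_1 .$$

Proof: Assume $B\ne0$. For a fixed unit $v$, Gaussian concentration shows that $\|BA_N^Tv\|$ differs from $\beta$ by more than $t\|B\|/\sqrt r$ with probability at most $2\exp(-ct^2)$. Let

$$k=\left\lfloor \frac{c_1\|B\|_{\rm Fr}^2}{\|B\|^2\log n}\right\rfloor$$

with $c_1$ small. If $k=0$, then $\beta\le\eta$, and with high probability every column of $BA_N^T$ has norm at most $\eta$. Both bounds follow.

If $k\ge1$, take $\frac1{10}$-nets of the unit spheres of the coordinate subspaces of dimension $\min\{k,|N|\}$. They contain at most $(21n)^k$ points in all. A union bound gives

$$\tfrac12\beta\|v\|\le\|BA_N^Tv\|\le2\beta\|v\|$$

for all $v$ with at most $k$ nonzero entries. Split a general $v$ into blocks of $k$ entries in order of decreasing magnitude. The norms of the blocks after the first sum to at most $\|v\|_1/\sqrt k$. Since $3\beta/\sqrt k\le\eta$, the triangle inequality gives the result. ∎

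**Theorem 5.1.** *(Random problems) In the model above, with high probability, $\bar z$ is the unique solution and, for all $\omega\in(0,2)$ simultaneously,*

$$(\log n)^{-C}\left(\frac{\epsilon}{\gamma^2}+\frac1{\epsilon\gamma}\right)\le h(\omega)\le(\log n)^{C}\left(\frac{\epsilon}{\gamma^2}+\frac1{\epsilon\gamma}\right).$$

Proof:

*Upper bound.* Let $z\in\Omega$, $e=z-\bar z$, $v=z_N$ and $y=A^Te$. Then $g=g(z)\le\|\bar z\|_M^2\le Cn$. By (2.2),

$$\|y\|^2\le g,\qquad \frac{\|v\|^2}{n}\le\frac{\|v\|_1^2}{n}\le\frac{g^2}{4a^2n}\le Cg. \tag{5.3}$$

Let the $r-s$ columns of $V_0$ complete those of $V$ to an orthonormal basis. From $y=V\Sigma U^Te_F+A_N^Tv$ we get

$$V_0^TA_N^Tv=V_0^Ty,\qquad \Sigma^{1/2}U^Te_F=\Sigma^{-1/2}V^T(y-A_N^Tv).$$

The lower estimate of Lemma 5.1 with $B=V_0^T$, together with (5.3), gives

$$\gamma\|v\|^2\le Cg\log n .$$

When $r=s$ this follows from (5.3) alone. The upper estimate with $B=\Sigma^{-1/2}V^T$, together with (5.1)–(5.3), gives

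$$e_FM_{FF}^{1/2}e_F\le C\left(\frac{g\log n}{\sigma_1}+\frac{\operatorname{tr}\Sigma^{-1}}{n}\|v\|^2\right)\le\frac{Cg\log^3n}{\gamma}.$$

Hence (3.1) holds with

$$H=\frac{c\gamma}{\log^3n}\begin{bmatrix}M_{FF}^{1/2}&0\\0&I\end{bmatrix},$$

and the solution is unique. This $H$ does not depend on the ordering. By (5.1) and (5.2) it has $\mu\ge c\gamma^2/\log^4n$ and $\tau\le C(\log^6n)/\gamma$. Theorem 3.1 gives the upper bound.

*Lower bound.* Fix the ordering and put $m=\min\{s,\ r-s+\lceil\log^3n\rceil\}$. By (5.1),

$$\sigma_1\le\sigma_m\le Cm/n\le C\gamma\log^3n .$$

Let $x$ be the first column of $U$, let $\Pi$ project onto the span of its first $m$ columns, and put $\phi(U)=\|\Pi S_{FF}x\|$. Condition on $\Sigma$, with $\|\Sigma\|\le C$.

Since $M_{FF}=U\Sigma^2U^T$, the map $U\mapsto S_{FF}$ is $C$-Lipschitz in the Frobenius norm. Also $\|S_{FF}\|\le C\log n$ by (3.3). So $\phi$ is $(C\log n)$-Lipschitz. It is unchanged when a column of $U$ changes sign, so we may take $U$ in the special orthogonal group. On that group a $1$-Lipschitz function has variance at most $C/s$ [Meckes19, Chapter 5]. Therefore

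$${\bf Var}(\phi\mid\Sigma)\le C(\log^2n)/n=o(m/n). \tag{5.4}$$

The law of $U$ is invariant under row permutations. We may thus average over the ordering and apply Lemma 4.2, obtaining

$${\bf E}(\phi^2\mid\Sigma)\ge\tfrac13{\bf E}\bigl(\rho(M_{FF})\,\nu(\Pi)\mid\Sigma\bigr).$$

Given row $i$ of $A$, the sum $\sum_{j\in F,\,j\ne i}M_{ij}^2$ is $M_{ii}/r$ times a chi-squared variable with $s-1$ degrees of freedom. Hence $\rho(M_{FF})\ge c$ with high probability.

Each $2\times2$ principal submatrix of $\Pi$ has the law of $W_s^{-1/2}W_mW_s^{-1/2}$, where $W_k$ is the Gram matrix formed from the first $k$ rows of a standard Gaussian $s\times2$ matrix. Its least eigenvalue is at least $m/(4s)$, except with probability $C\exp(-cm)$. Hence $\nu(\Pi)\ge m/(4s)$ with high probability.

By Markov's inequality, for $\Sigma$ in an event of high probability, both estimates hold with conditional probability at least $1/2$. For such $\Sigma$ we have ${\bf E}(\phi^2\mid\Sigma)\ge cm/n$. By (5.4) and Chebyshev's inequality, $\phi^2\ge cm/n$ with high probability. Thus

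$$\mu_F=\sigma_1^2\le C(m/n)^2,\qquad \|S_{FF}x\|^2_{M_{FF}^{-1}}\ge\phi^2/\sigma_m^2\ge cn/m .$$

Lemma 4.1 completes the proof. ∎

Up to logarithms, the halving time is therefore $\gamma^{-2}$ for any fixed $\omega$. Its minimum is $\gamma^{-3/2}$, attained when $2-\omega$ is of order $\sqrt\gamma$. At $s=r$, the proportion in the difficult runs mentioned in Section 1, these values are $n^2$ and $n^{3/2}$.

The lower bound arises on the correct face, so it also applies to a second stage that runs plain SOR on $M_{FF}$. The face itself can be found much faster after a small regularization. The proof uses a primal–dual witness, as in [Wainwright09].

**Theorem 5.2.** *(Two stages) In the same model let $\lambda=(\log n)^{-2}$. Let $z$ result from $\lceil(\log n)^C\rceil$ sweeps of Algorithm 2.1 applied to $(M+\lambda I,q)$, with $\omega=1$ and $z^0=0$. With high probability,*

$$F=\{j\mid (Mz+\lambda z+q)_j<a/2\},$$

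*and $k$ conjugate gradient steps on $M_{FF}z_F=-q_F$ reduce $\|z_F-\bar z_F\|_{M_{FF}}$ by a factor $2\exp(-ck\gamma/\log n)$ or better.*

Proof: For $J\subseteq F$ and $p\in\mathbb R^r$, let $x^J(p)$ minimize

$$\tfrac12\|A_J^T(x-\bar z_J)-p\|^2+\tfrac\lambda2\|x\|^2$$

over $x\ge0$, and put $y^J(p)=A_J^T(x^J(p)-\bar z_J)-p$. The minimum value is convex in $p$ with gradient $-y^J(p)$. Hence

$$p\,\bigl(y^J(p)-y^J(0)\bigr)\le0. \tag{5.5}$$

Comparison with $x=\bar z_J$ gives $\|y^J(0)\|^2+\lambda\|x^J(0)\|^2\le\lambda b^2n$. Since $y^J(0)$ is independent of the rows outside $J$, with high probability

$$|A_jy^F(0)|\le a/3\quad(j\in N),\qquad |A_jy^{F\setminus\{j\}}(0)|\le a/3\quad(j\in F).$$

The first inequalities show that $x^F(0)$, extended by zeros, solves the regularized LCP and has slack at least $2a/3$ on $N$.

For $j\in F$ its slack is zero unless $x_j^F(0)=0$. In that case the slack is $A_jy^F(0)$, and $y^F(0)=y^{F\setminus\{j\}}(\bar z_jA_j^T)$. By (5.5) the slack is at most $a/3$.

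Theorem 3.1 with $H=\lambda I$ gives a polylogarithmic halving time for the regularized problem, whose initial error is at most $Cn$. After $O(\log n)$ halvings every slack is within $a/12$ of its limit, which identifies $F$. The last assertion is the standard conjugate gradient estimate, since $M_{FF}$ has condition number at most $C(\log n)^2/\gamma^2$ by (5.1). ∎

Our lower bounds concern the worst starting point in $\Omega$, not the particular point $z^0=0$. Theorems 5.1 and 5.2 do not cover sparse factors $A$ or supports larger than the rank. We have not tried to minimize the powers of $\log n$.

## References

Candès, E. J., Romberg, J. K. and Tao, T. (2006) Stable Signal Recovery from Incomplete and Inaccurate Measurements, Comm. Pure Appl. Math., 59, 1207–1223.

Cryer, C. W. (1971) The Solution of a Quadratic Programming Problem Using Systematic Overrelaxation, SIAM J. Control, 9, 385–392.

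Garabedian, P. R. (1956) Estimation of the Relaxation Factor for Small Mesh Size, Math. Tables Aids Comput., 10, 183–185.

Hoeffding, W. (1948) A Class of Statistics with Asymptotically Normal Distribution, Ann. Math. Statist., 19, 293–325.

Kahan, W. (1958) Gauss–Seidel Methods of Solving Large Systems of Linear Equations, Ph.D. thesis, University of Toronto.

Lee, C.-P. and Wright, S. J. (2019) Random Permutations Fix a Worst Case for Cyclic Coordinate Descent, IMA J. Numer. Anal., 39, 1246–1275.

Leventhal, D. and Lewis, A. S. (2010) Randomized Methods for Linear Constraints: Convergence Rates and Conditioning, Math. Oper. Res., 35, 641–654.

Luo, Z.-Q. and Tseng, P. (1992) Error Bound and Convergence Analysis of Matrix Splitting Algorithms for the Affine Variational Inequality Problem, SIAM J. Optim., 2, 43–54.

Mangasarian, O. L. (1977) Solution of Symmetric Linear Complementarity Problems by Iterative Methods, J. Optim. Theory Appl., 22, 465–485.

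McDiarmid, C. (1989) On the Method of Bounded Differences. *In* "Surveys in Combinatorics", 148–188. Cambridge University Press.

Meckes, E. S. (2019) The Random Matrix Theory of the Classical Compact Groups, Cambridge University Press.

Miyatake, Y. and Sogabe, T. (2021) Adaptive Projected SOR Algorithms for Nonnegative Quadratic Programming, arXiv:2112.05311.

Nesterov, Yu. (2013) Gradient Methods for Minimizing Composite Functions, Math. Prog., 140, 125–161.

Oswald, P. (1994) On the Convergence Rate of SOR: A Worst Case Estimate, Computing, 52, 245–255.

Oswald, P. and Zhou, W. (2017) Random Reordering in SOR-Type Methods, Numer. Math., 135, 1207–1220.

Rudelson, M. and Vershynin, R. (2009) Smallest Singular Value of a Random Rectangular Matrix, Comm. Pure Appl. Math., 62, 1707–1739.

[SSC27] (2027) A Sharp Convergence Estimate for Successive Subspace Correction Methods for Composite Quadratic Optimization, arXiv:2612.49630.

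Szarek, S. J. (1991) Condition Numbers of Random Matrices, J. Complexity, 7, 131–149.

Thompson, K. M. (1987) A Two-Stage Successive Overrelaxation Algorithm for Solving the Linear Complementarity Problem, Computer Sciences Technical Report #706, University of Wisconsin–Madison.

Tropp, J. A. (2012) User-Friendly Tail Bounds for Sums of Random Matrices, Found. Comput. Math., 12, 389–434.

Villani, C. (2009) Hypocoercivity, Mem. Amer. Math. Soc., 202, no. 950.

Wainwright, M. J. (2009) Sharp Thresholds for High-Dimensional and Noisy Sparsity Recovery Using $\ell_1$-Constrained Quadratic Programming (Lasso), IEEE Trans. Inform. Theory, 55, 2183–2202.

Young, D. M. (1954) Iterative Methods for Solving Partial Difference Equations of Elliptic Type, Trans. Amer. Math. Soc., 76, 92–111.

Young, D. M. (1971) Iterative Solution of Large Linear Systems, Academic Press, New York.
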